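# The Dimension of Model-Based Strategy Classes in Large and Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of models induces a class of strategies: those obtained by planning in one of the models. We ask how large the VC dimension of this class is. Under exact planning it is infinite in a strong sense: one POMDP with 41 states and three observations makes every deterministic behavior on binary observation sequences optimal for some initial distribution. Under planning to depth $H$ in POMDP's with $n$ states and $z\le n$ observations, the dimension lies between $\Omega(n^2H\log z)$ and $O(n^2H\log(zH))$, and the same quantities govern the number of trajectory trees needed to choose a near-best strategy. For sparse sampling with width $C$ and $d$ linear leaf features, the dimension is $\Theta(dH\log C)$. The upper bounds rest on a counting theorem that depends on the depth and fan-in of a computation, but not on its size.

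## 1 Introduction

Kearns, Mansour and Ng [KMN98] showed that a near-best strategy from a class $\Pi$ can be chosen, in an arbitrarily complex partially observable Markov decision process (POMDP), from an amount of experience governed by the VC dimension of $\Pi$. They also pointed out a natural source of such classes. Fix a family of small or factored POMDP's, and let $\Pi$ consist of the strategies that are optimal for its members. None of the models has to be accurate, since each is judged by how its strategy performs in the true environment. This use of misspecified models has since been developed as a practical method [JGR+13].

The proposal is useful only if the induced class has small dimension. The general expectation in [KMN98] is that a parametric class will usually have dimension polynomial in its number of parameters. Here, however, the parameters reach the action through a planner, which makes exponentially many comparisons. Two questions arise:

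- Does being optimal for a small model restrict a strategy at all?
- If the planner looks only $H$ steps ahead, how does the dimension grow with $H$?

To our knowledge neither has been studied. The closest work is that of Jiang, Kulesza, Singh and Lewis [JKSL15], who treat the planning horizon as a control on complexity by counting the optimal policies of fully observed models. For $n$-state models with two actions, such classes have dimension at most $n$ at every horizon. Joseph, Velez and Roy [JVR14] apply VC bounds to policy search and note that the dimension is in general unknown.

General tools give weak answers. With $d$ parameters and $z$ observations, the theorem of Goldberg and Jerrum [GJ95] gives a bound exponential in $H$. Applying Warren's theorem [War68] one layer at a time, as is done for deep networks [BMM98, BHLM19], gives roughly $dH^2\log z$. Our main results are:

- A POMDP with 41 states whose optimal strategy, as the initial distribution varies, realizes *every* function from binary observation sequences to actions;
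- Upper and lower bounds showing that depth-$H$ planning multiplies the number of parameters by $H$. The bounds agree up to a factor of $\log H$, and up to a constant when $z\ge H^{\Omega(1)}$;
- Corresponding bounds on the number of trajectory trees, and the exact order of the dimension of sparse sampling with a linear leaf evaluator.

The main tool is a bound on the number of outcomes of a hierarchy of polynomial sign tests. The layer-by-layer method pays at each layer for the number of tests in the layer. We pay only for the number of tests that feed into a single test.

Section 2 gives the definitions. Section 3 treats exact planning, and Section 4 treats planning to a finite depth. The two longer proofs are in the appendices.

## 2 Preliminaries

As in the VC results of [KMN98], there are two actions. We call them $+$ and $-$ and identify them with $\pm1$. We fix a discount factor $0<\gamma<1$ and a reward bound $R_{\max}$, and put $V_{\max}=R_{\max}/(1-\gamma)$.

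**Definition 1** *A* **model** *is a POMDP with finitely many states and $z\ge2$ observations. It consists of an initial distribution $b_0$, transition probabilities $P_{sa}(s')$, observation probabilities $O_s(o)$, and rewards $R_{sa}\in[-R_{\max},R_{\max}]$.*

Let $T_{ao}$ be the matrix with entries $P_{sa}(s')O_{s'}(o)$. A **history** $t=(a_1,o_1,\dots,a_j,o_j)$ has length $j$ and unnormalized belief state $b_t=b_0T_{a_1o_1}\cdots T_{a_jo_j}$. We leave rewards out of histories, since a finite-valued reward signal can be made part of the observation. Lookahead values are defined by $V_0=0$ and

$$Q_h(b,a)=\sum_s b(s)R_{sa}+\gamma\sum_o V_{h-1}(bT_{ao}),\qquad V_h(b)=\max_a Q_h(b,a). \tag{1}$$

We write $Q_\infty$ and $V_\infty$ for the limits.

**Definition 2** *The* **depth-$H$ strategy** *of a model plays $+$ at history $t$ if $Q_H(b_t,+)\ge Q_H(b_t,-)$, and plays $-$ otherwise. For a family $\mathcal M$ of models, $\Pi_H(\mathcal M)$ is the class of their depth-$H$ strategies. Its* **dimension** *$\dim\Pi_H(\mathcal M)$ is its VC dimension as a class of binary functions on histories of length at most $H$.*

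For $H=\infty$ these are optimal strategies, and all finite histories are allowed.

**Definition 3** *A family $\mathcal M$ has $d$* **parameters** *and* **degree** *$\Delta\ge1$ if it is indexed by vectors $\theta$ in a subset of $\mathbb R^d$, and all entries of $b_0$, $T_{ao}$ and $R$ are polynomials in $\theta$ of degree at most $\Delta$.*

The family $\mathcal M_{n,z}$ of all models with $n$ states and $z$ observations has $d\le 2n^2+nz+3n$ and $\Delta=2$. For factored models with a given graph, $d$ is the number of table entries and $\Delta$ is at most the number of state and observation variables.

The *environment* in which strategies are run is an arbitrary POMDP with the same actions and observations. A **trajectory tree** [KMN98] of depth $H$ is grown from its start state by sampling, at every node, one successor for each action. A deterministic strategy follows one path in such a tree and collects a discounted return along it.

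## 3 Exact Planning

The first question has the following answer.

**Theorem 1** *For every $\gamma$ there are transition probabilities, observation probabilities and rewards on 41 states, with observations $0$, $1$ and $\#$, that have the following property. For every function $f:\{0,1\}^*\to\{+,-\}$ there is an initial distribution under which $f(u)$ is the unique optimal action at every history whose observation sequence is $u\in\{0,1\}^*$.*

So $\dim\Pi_\infty(\mathcal M_{41,3})=\infty$. In an environment that emits only $0$ and $1$, restricting attention to the optimal strategies of 41-state models excludes no deterministic behavior. Proposition 6 will show that the third observation is necessary.

The initial distribution stores the table of $f$ in the digits of a real number. Inside the lookahead, the planner is rewarded for guessing these digits. Storing a table in digits is a familiar device [SS94, KS98], which has also been used for probabilistic verifiers [DY18].

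### 3.1 Programming a POMDP

It is convenient to allow negative coefficients in Equation (1).

**Definition 4** *A* **program** *is a finite set of gates. Each gate $g$ has a dimension $w_g$ and a symbol. For each action $a$, it has a linear functional $\ell_{ga}$ on $\mathbb R^{w_g}$ and a possibly empty set of successors with distinct symbols. Each successor $g'$ comes with a linear map $A_{gag'}:\mathbb R^{w_g}\to\mathbb R^{w_{g'}}$. Given $\lambda>0$, put $g_0=0$ and*

$$g_h^a(x)=\ell_{ga}(x)+\lambda\sum_{g'}g'_{h-1}(A_{gag'}x),\qquad g_h(x)=\max_a g_h^a(x). \tag{2}$$

These functions are positively homogeneous. Suppose a start gate and a start vector are given. A history is **legal** if each observation is the symbol of a successor of the current gate under the action just taken. By following these successors and applying their maps, a legal history leads to a gate and a vector.

The next lemma adapts the conversion of signed automata into probabilistic ones [Tur69] and the embedding of the latter in POMDP's [MHC03].

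**Lemma 2** *For every program, start gate and nonzero start vector, there are $\lambda>0$ and a model with $1+2\sum_g w_g$ states, whose observations are the symbols, with the following property. If a legal history $t$ leads to $(g,x)$, then $Q_h(b_t,a)=k_t\,g_h^a(x)$ for all $h\ge1$ and all $a$, where $k_t>0$. Only the initial distribution depends on the start vector.*

**Proof:** There are states $(g,i,\sigma)$ for $1\le i\le w_g$ and $\sigma=\pm1$, each emitting the symbol of $g$. There is also an absorbing sink, with reward zero, that emits some fixed symbol.

Action $a$ at $(g,i,\sigma)$ pays $\kappa\sigma\ell_{ga}(e_i)$. For each successor $g'$ and each nonzero entry $\alpha=(A_{gag'})_{i'i}$, it leads to $(g',i',\sigma\,\mathrm{sign}\,\alpha)$ with probability $\kappa|\alpha|$. The remaining probability goes to the sink. For small enough $\kappa>0$ this is a model. Put $\lambda=\gamma\kappa$.

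For $b$ supported on the states of $g$ and the sink, let $x(b)_i=b(g,i,+1)-b(g,i,-1)$. The reward term in (1) is then $\kappa\ell_{ga}(x(b))$. If $o$ is the symbol of a successor $g'$, then $bT_{ao}$ is supported on the states of $g'$ and the sink, and $x(bT_{ao})=\kappa A_{gag'}x(b)$. For any other $o$, it is supported on the sink. Induction and homogeneity give $Q_h(b,a)=\kappa g_h^a(x(b))$.

Finally, for start gate $g$ and start vector $x$, give the state $(g,i,\mathrm{sign}\,x_i)$ initial probability $|x_i|/\|x\|_1$. □

In all our programs, $\ell_{ga}$ is nonzero only when $(g,a)$ has no successors. A nonzero reward is thus always followed by the sink, and letting the agent observe rewards would change nothing.

### 3.2 A Universal POMDP

**Proof of Theorem 1:** Let $\sigma_j=f(u)$ when $j$ has binary expansion $1u$, and let $\sigma_0=+1$. Put $\theta=\sum_{i\ge0}\sigma_i4^{-i}$.

We use four gates of dimension five. They hold vectors $(1,j,j^2,y,y^2)$, abbreviated $(j,y)$. An affine change of $j$ or of $y$ acts linearly on such vectors.

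- $\mathrm{READ}_0$ and $\mathrm{READ}_1$ have symbols $0$ and $1$. Under action $a$, each has as successors the two gates $\mathrm{READ}_o$, with vector $(2j+o,y)$, and $\mathrm{STOP}$, with vector $(j,ay)$.
- $\mathrm{STOP}$ has symbol $\#$. Action $-$ collects $1-j^2-(y-1)^2$ and has no successor. Action $+$ passes $(j,y)$ to $\mathrm{GUESS}$.
- $\mathrm{GUESS}$ has symbol $\#$. Action $a$ passes $(j-1,4(y-a))$ to $\mathrm{STOP}$.

All other functionals are zero. We start at $\mathrm{READ}_0$ with $(1,\theta)$. Lemma 2 gives a model with 41 states.

Let $j\ge1$ be an integer, and let $y=\sum_i\tau_i4^{-i}$ with $\tau_i=\pm1$. Then $\mathrm{STOP}_h(j,y)$ is the maximum of zero and of $\lambda^{2i}$ times the amounts that can be collected after $i<h/2$ guesses.

The correct guess $a=\tau_0$ deletes the leading digit of $y$. A wrong guess makes $|y|\ge20/3$, and $|y|>6$ holds from then on. Since $|y-\tau_0|\le1/3$, the amount collected is positive exactly when $i=j$, all guesses are correct, and $\tau_j=+1$. Hence, for $h>2j$, the value $\mathrm{STOP}_h(j,y)$ does not depend on $h$. It is positive if $\tau_j=+1$ and zero otherwise.

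A history with observations $u\in\{0,1\}^*$ leads to a $\mathrm{READ}$ gate with vector $(j,\theta)$, where $j$ has expansion $1u$. The $\mathrm{READ}$ successors contribute equally to both actions. The two action values therefore differ by

$$\lambda\big(\mathrm{STOP}_{h-1}(j,\theta)-\mathrm{STOP}_{h-1}(j,-\theta)\big).$$

For all large $h$ this is a fixed nonzero number with sign $\sigma_j=f(u)$. □

## 4 Planning to a Finite Depth

In the model just constructed, reading the $j$th digit takes about $2j$ steps of lookahead. We now show that no family of models can do much better. Each step of lookahead extracts only a logarithmic number of bits per parameter.

### 4.1 The Dimension of Depth-$H$ Planning

**Theorem 3**

- *(Upper bound) Let $\mathcal M$ have $d$ parameters and degree $\Delta$, with any number of states. On any $m\ge d$ histories of length at most $H$, the class $\Pi_H(\mathcal M)$ has at most*

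$$(em/d)^d\,(300z\Delta^2H^2)^{dH} \tag{3}$$

  *distinct behaviors. Moreover, $\dim\Pi_H(\mathcal M)\le 2dH\log_2(300z\Delta^2H^2)+4d$.*

- *(Lower bound) If $n\ge256$, $16\le z\le n$ and $H\ge4\log_2n$, then $\dim\Pi_H(\mathcal M_{n,z})=\Omega(n^2H\log z)$.*

*In particular, in this range the dimension of $\Pi_H(\mathcal M_{n,z})$ is $O(n^2H\log(zH))$, and it is $\Theta(n^2H\log z)$ whenever $z\ge H^{\Omega(1)}$.*

The lower bound is proved in Appendix B. The upper bound uses very little about planning, so we state the tool behind it in general form.

**Definition 5** *A* **test system** *on $\mathbb R^d$, with* **fan-in** *$F\ge1$ and* **degree** *$D\ge1$, is a finite directed acyclic graph whose nodes, called tests, have at most $F$ children each. For each test $g$ and each assignment $\sigma$ of signs to its proper descendants, there is a polynomial $p_{g,\sigma}$ of degree at most $D$.*

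*Outcomes at $\theta\in\mathbb R^d$ are computed from the bottom up. If the descendants of $g$ have outcomes $\sigma$, then $g$ has outcome $+$ when $p_{g,\sigma}(\theta)\ge0$, and $-$ otherwise. The* **height** *of a test is the number of tests on a longest path starting from it.*

The polynomials belonging to different $\sigma$ need not be related in any way.

**Theorem 4** *In a test system on $\mathbb R^d$ with fan-in $F$ and degree $D$, any $m\ge d$ tests of height at most $H$ have at most*

$$(em/d)^d\,(6eFD^2)^{dH} \tag{4}$$

*joint outcomes. If all $2^m$ outcomes occur, then $m\le2dH\log_2(6eFD^2)+4d$.*

The proof is in Appendix A, and we give the idea here. There may be $mF^i$ tests at distance $i$ below the given ones. Warren's theorem charges this layer about $d\log(mF^iD/d)$ bits, and summing over the layers produces $dH^2\log F$.

Instead, we name each region of parameter space by its point nearest to a fixed reference point. In general position at most $d$ tests are tight at such a point, so the point is already determined by $d$ of the $m$ subsystems. One level down, these $d$ subsystems become $Fd$, and we can again discard all but $d$ of them. The number of subsystems under consideration never grows. Each level costs a factor $\binom{Fd}{d}$ for the choice and a factor $O(D^2)^d$ for solving polynomial equations. The delicate point is that the induction must carry the faces of all dimensions along with the regions.

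Counting regions through critical points is classical [Mil64]. Reduction to a few subsystems also appears in counting the faces of Minkowski sums [Wei12]. What we add is a way of repeating the reduction at every level, while the polynomials change with the outcomes below.

**Proof of the upper bound in Theorem 3:** Below each given history, unfold Equation (1) to depth $H$. At each node, place a test of the sign of $Q_h(b,+)-Q_h(b,-)$. Its children are the tests at the $2z$ nodes below it.

Once the outcomes of its descendants are fixed, all the maxima below a node are resolved. The tested quantity is then a polynomial in $\theta$ of degree at most $(2H+1)\Delta\le3H\Delta$. Apply Theorem 4 with $F=2z$ and $D=3H\Delta$, noting that $108e<300$. □

### 4.2 The Number of Trajectory Trees

The bound of [KMN98] on the number of trajectory trees is proportional to $H\dim(\Pi)$. Using (3) directly avoids this second factor of $H$, and the result is nearly the best possible.

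**Corollary 5** *Let $\epsilon<V_{\max}/128$ and $\delta<1/64$, and suppose that $\gamma^HV_{\max}\le\epsilon/4$.*

- *(Upper bound) Let $\mathcal M$ have $d$ parameters and degree $\Delta$. In every environment,*

$$m=O\Big((V_{\max}/\epsilon)^2\big(dH\log(z\Delta H)+d\log(V_{\max}/\epsilon)+\log(1/\delta)\big)\Big) \tag{5}$$

  *trajectory trees of depth $H$ suffice for the empirically best strategy of $\Pi_H(\mathcal M)$ to be within $\epsilon$ of the best, with probability at least $1-\delta$.*

- *(Lower bound) Assume the conditions of the lower bound in Theorem 3, and that $\gamma^{2\log_2(nH)}\ge1/2$. Every method that achieves this guarantee for $\Pi_H(\mathcal M_{n,z})$ in all environments needs $\Omega\big((V_{\max}/\epsilon)^2\,n^2H\log z\big)$ trees.*

**Proof:** A sample of $m\ge d$ trees has fewer than $m2^H$ decision nodes. By (3), the class produces at most $G=(em2^H/d)^d(300z\Delta^2H^2)^{dH}$ vectors of returns on it. Symmetrization, Massart's lemma and McDiarmid's inequality [SB14, Chapter 26] show that, with probability at least $1-\delta$, every empirical mean return is within $O\big(V_{\max}\sqrt{\log(G/\delta)/m}\big)$ of its expectation. For $m$ as in (5), this is at most $\epsilon/4$. Truncation at depth $H$ changes each value by at most another $\epsilon/4$. The first claim follows.

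For the second claim, Appendix B provides $N=\Omega(n^2H\log z)$ observation sequences of a common length $L\le2\log_2(nH)-1$. The class shatters them, whatever actions are taken along the way.

Consider an environment whose first transition draws one of these sequences, together with a hidden label $\pm$, from an unknown distribution. It then emits the sequence. If the next action equals the label, it enters an absorbing state with reward $R_{\max}$. All other rewards are zero.

The value of a strategy is $\gamma^{L+1}V_{\max}\ge V_{\max}/2$ times its accuracy as a classifier. A trajectory tree reveals at most two labeled examples, even if its states are visible. For $\alpha,\delta<1/64$, agnostic learning of a class of VC dimension $N$ to excess error $\alpha$ with confidence $1-\delta$ requires $N/(320\alpha^2)$ examples [AB99, Theorem 5.2]. Take $\alpha=2\epsilon/V_{\max}$. □

Under the conditions of the lower bound we have $\gamma\ge1/2$, so $\log_2(V_{\max}/\epsilon)\le H$. For fixed $\delta$ and $z\ge H^{\Omega(1)}$, the two bounds therefore agree up to a constant factor.

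### 4.3 Further Consequences

We first return to exact planning.

**Proposition 6** *If the models may use only the observations $0$ and $1$, then Theorem 1 fails for every fixed number $n$ of states, even when the whole model may depend on $f$.*

**Proof:** There are $2^{2^H-1}$ functions $f$ that equal $+$ on all sequences of length at least $H$. Suppose such an $f$ is optimal for a model. Then $V_\infty(b_t)=b_t(I-\gamma P_+)^{-1}R_+$ at every history $t$ of length $H$, where $P_+$ and $R_+$ are the transition matrix and reward vector of action $+$. So $f$ is recovered by backing up these values for $H$ levels.

After multiplication by $\det(I-\gamma P_+)>0$, the comparisons form a test system with fewer than $4^H$ tests, fan-in 4, height $H$ and degree $O(H+n)$. By Theorem 4 it has $2^{O(n^2H\log(nH))}$ outcomes. For large $H$ this is too few. □

Next consider the sparse sampling planner of [KMN98]. It draws a tree of depth $H$ with $C$ children for each node and action. It backs up values by averaging over children and maximizing over actions. Its authors suggest placing an estimate of the value function at the leaves.

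Suppose the estimate is $\langle\theta,\phi(s)\rangle$, where $\phi(s)\in\mathbb R^d$ is a feature vector and $\theta$ is to be tuned. Each $\theta$ maps sampled trees, labeled with rewards and leaf features, to root actions. Let $\mathcal S_{d,H,C}$ be the class of these maps. Here our bounds leave no gap.

**Theorem 7** *For $C\ge8$ and $H\ge4$, the VC dimension of $\mathcal S_{d,H,C}$ is $\Theta(dH\log C)$.*

**Proof:** The comparisons in any collection of sampled trees form a test system with $F=2C$, $D=1$ and height $H$. Theorem 4 gives the upper bound. The lower bound is proved in Appendix B. □

Theorem 4 also applies to networks that reuse their weights, as an unrolled planner does.

**Corollary 8** *A ReLU network with a threshold output, depth $H$, fan-in $F$ and $d$ parameters has VC dimension $O(dH\log(2FH))$. The parameters may be shared among the weights and biases of any number of units, and the wiring may depend on the input.*

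**Proof:** Make one test for each input and each unit. Given the signs of the units below it, the pre-activation of a unit is a polynomial of degree at most $H$ in the parameters. Apply Theorem 4. □

The layer-by-layer argument of [BHLM19] has the number of units in place of $F$. With shared weights, that number can be of order $F^{H-1}$.

### 4.4 Some Practical Issues and the Remaining Gap

The factor $H$ is due to planning and not to belief tracking. A strategy that thresholds a linear function of the belief state, such as the $Q_{\mathrm{MDP}}$ rule [LCK95], makes a single test at each history. For $z\le n$, these strategies have dimension $O(n^2\log H)$.

Our lower bounds use precise parameters and very small differences between action values. Precision is unavoidable, since rounding every parameter to $B$ bits leaves at most $2^{dB}$ strategies.

The rounded class is not always a substitute, however. Take the environments in the proof of Corollary 5, with a uniformly distributed sequence and a fixed labeling. For a uniformly random labeling, a given strategy has accuracy at least $3/4$ with probability at most $e^{-N/8}$, by Hoeffding's inequality. So any class of fewer than $e^{N/8}$ strategies falls short of $\Pi_H(\mathcal M_{n,z})$ by $V_{\max}/8$ in some environment.

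For a fixed number of observations we have not found the exact order of the dimension. A remark at the end of Appendix A improves the upper bound in that case to $O(n^2H\log H/\log\log H)$. We do not know whether $O(n^2H)$ holds. Nor do we know the least number of states for which exact planning has infinite dimension.

## Appendix A: Proof of Theorem 4

We use two classical facts. Sard's theorem says that almost every point of the target space is a regular value of a given smooth map. Bézout's inequality says that $k$ polynomial equations of degree at most $D$ in $k$ real unknowns have at most $D^k$ solutions at which the Jacobian is nonsingular (see [Mil64]).

For a set $A$ of tests, let $\bar A$ consist of $A$ and all its descendants.

**General position.** Choose one parameter vector, called a witness, for each joint outcome of the given tests. Add a small positive constant to every polynomial. If the constant is small enough, no outcome changes at any witness, and no test evaluates to zero there. Let $\mu>0$ be the least absolute value taken by a test at a witness.

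A *selection* is a set $J$ of tests together with, for each $g\in J$, a polynomial $q_g$ that is plus or minus one of the polynomials of $g$. There are finitely many selections. By Sard's theorem, we can choose thresholds $\eta_g\in(0,\mu)$ and a point $c\in\mathbb R^d$ so that, for every selection:

1. $(\eta_g)_{g\in J}$ is a regular value of $\theta\mapsto(q_g(\theta))_{g\in J}$;
2. $((\eta_g)_{g\in J},c)$ is a regular value of $(\theta,\nu)\mapsto\big((q_g(\theta))_{g\in J},\ \theta-\sum_{g\in J}\nu_g\nabla q_g(\theta)\big)$.

By the first condition, wherever $q_g(\theta)=\eta_g$ for all $g\in J$, the gradients $\nabla q_g(\theta)$ are linearly independent. In particular, this can happen only if $|J|\le d$. By the second condition and Bézout's inequality, the system

$$q_g(\theta)=\eta_g\quad(g\in J),\qquad \theta-c=\sum_{g\in J}\nu_g\nabla q_g(\theta) \tag{6}$$

has at most $D^{2d}$ solutions $(\theta,\nu)$.

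**Cells, faces and critical points.** Let $A$ be a set of tests, and let $\sigma$ assign a sign to each test in $\bar A$. Put $q_g=\sigma_gp_{g,\sigma}$, and define the *cell*

$$S_\sigma=\{\theta:\ q_g(\theta)\ge\eta_g\text{ for all }g\in\bar A\}.$$

Cells are closed. By induction on height, the outcomes at every point of $S_\sigma$ are $\sigma$. So the cells of $A$ are pairwise disjoint. Every witness lies in a cell.

A test $g\in\bar A$ is *tight* at $\theta\in S_\sigma$ if $q_g(\theta)=\eta_g$. At most $d$ tests are tight at any point.

A *face* of $A$ is a pair $(\sigma,J)$, with $J\subseteq\bar A$, such that all tests in $J$ are tight at some point of $S_\sigma$.

A point $\theta$ is *critical* for $A$ if it lies in a cell of $A$ and $\theta-c$ is in the span of the gradients $\nabla q_g(\theta)$ of its tight tests. Let $Z(A)$ be the set of critical points.

Let $\zeta_h$ be the maximum of $|Z(A)|$ over sets $A$ of at most $d$ tests of height at most $h$. Since $Z(\emptyset)=\{c\}$, we have $\zeta_0=1$.

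**Lemma 9** *A set $A$ of tests has at most $|Z(A)|$ nonempty cells and at most $2^d|Z(A)|$ faces.*

**Proof:** Let $(\sigma,J)$ be a face. The points of $S_\sigma$ at which all tests in $J$ are tight form a nonempty closed set. Let $\theta$ be a point of this set nearest to $c$, and let $J'\supseteq J$ be the set of tests tight at $\theta$.

Near $\theta$, the manifold $\{q_g=\eta_g:\ g\in J'\}$ is contained in this closed set, because the other inequalities are strict. So $\theta$ is a local minimum of the squared distance to $c$ on the manifold. The gradients are independent, so the Lagrange multiplier rule gives $\theta\in Z(A)$.

Since cells are disjoint, $\theta$ determines $\sigma$, and hence $J'$. This leaves at most $2^d$ possibilities for $J$. The nonempty cells correspond to the faces with $J=\emptyset$. □

**Lemma 10** *Let $m\ge d$. If $A$ consists of at most $m$ tests of height at most $h$, then $|Z(A)|\le\binom md\zeta_h$.*

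**Proof:** We may assume $|A|>d$. Let $\theta\in Z(A)$. At most $d$ tests are tight at $\theta$, so there is a subset $A'\subseteq A$ of size $d$ such that $\overline{A'}$ contains all of them. The point $\theta$ lies in a cell of $A'$, with the same tight tests and the same polynomials for those tests. Hence $\theta\in Z(A')$. Now sum over $A'$. □

**Lemma 11** *For $h\ge1$, we have $\zeta_h\le(6eFD^2)^d\,\zeta_{h-1}$.*

**Proof:** Let $A$ consist of at most $d$ tests of height at most $h$, and let $B$ be the set of their children. Then $|B|\le Fd$, the tests in $B$ have height at most $h-1$, and $\bar A=A\cup\bar B$.

For each $\theta\in Z(A)$, record the following:

- the outcomes $\sigma$ on $\bar B$ and the set $J$ of tight tests in $\bar B$;
- for each test in $A\setminus\bar B$, whether it is not tight, tight with outcome $+$, or tight with outcome $-$.

The pair $(\sigma,J)$ is a face of $B$. By Lemmas 9 and 10, the number of possible records is at most

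$$2^d\binom{Fd}{d}\zeta_{h-1}\cdot3^d\le(6eF)^d\zeta_{h-1}.$$

Every proper descendant of a test in $\bar A$ lies in $\bar B$. A record therefore determines all the tight tests in $\bar A$, together with their polynomials $q_g$. It thus determines one system (6), which $\theta$ solves for some $\nu$. So at most $D^{2d}$ critical points share a record. □

**Proof of Theorem 4:** Let $A$ be the given set of $m$ tests. Different witnesses lie in different cells of $A$. By the three lemmas, the number of witnesses is at most

$$|Z(A)|\le\binom md\zeta_H\le(em/d)^d(6eFD^2)^{dH}.$$

If all $2^m$ outcomes occur, then $x=m/d$ satisfies $x\le\log_2(ex)+H\log_2(6eFD^2)$. Since $\log_2(ex)\le x/2+2$ for all $x>0$, the second claim follows. □

**Remark.** For $F\ge2$, the proof of Lemma 11 can descend $k$ levels at once. Let $B$ be the set of tests reachable from $A$ by a path of exactly $k$ edges. Then $|B|\le F^kd$ and $|\bar A\setminus\bar B|\le2F^{k-1}d$. For each test of $\bar A\setminus\bar B$, record both its outcome and whether it is tight. With $\zeta_h=1$ for $h\le0$, this gives

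$$\zeta_h\le\big(4^{2F^{k-1}}\cdot2eF^kD^2\big)^d\zeta_{h-k}.$$

For $D\ge4$ and $k=\lceil\log_F\log_2D\rceil$, the factor is $(FD)^{O(d)}$. For fixed $z$, this yields the bound $O(n^2H\log H/\log\log H)$ stated in Section 4.4.

## Appendix B: Proofs of the Lower Bounds

Both lower bounds use a program that reads $r$ digits of a parameter for every two steps of lookahead. It follows the bit-extraction method of [BMM98, BHLM19]. Two additional difficulties arise here: a planner cannot subtract values, and the same gates must serve at every depth.

Call $\theta$ a *Cantor number* with digits $\beta_i\in\{0,1\}$ if $\theta=\sum_{i\ge0}2\beta_i3^{-i-1}$.

**Lemma 12** *For each $r\ge1$ there is a program with $2^{r+1}+r+7$ gates of dimension four, and at most $2^{r+1}+2$ successors per gate and action, that contains gates $X_0,\dots,X_{r-1}$ with the following property. Let $\lambda>0$, let $\theta$ be a Cantor number, and let $j$ be an integer with $0\le j\le H/2-2$. At depth $H$ and vector $(1,j,j^2,\theta)$, the unique best action at $X_l$ is $2\beta_{rj+l}-1$.*

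**Proof:** The first $r$ digits place a Cantor number in one of $2^r$ disjoint closed intervals. Let $\Gamma$ be the set of their $2^{r+1}$ endpoints.

Let $\psi$ be the map that deletes the first $r$ digits, and let $\chi_l=2\beta_l-1$ for $l<r$. Each of these functions is affine on the Cantor numbers in each interval. It therefore extends to a continuous piecewise linear function on $[0,1]$ with knots in $\Gamma$. Since $0,1\in\Gamma$, every such function has the form

$$\varphi(y)=\sum_{u\in\Gamma}c_u|y-u|.$$

There is one gate $K_u$ for each $u\in\Gamma\cup\{*\}$. Given $\varphi$, put $c_*=-\sum_{u\in\Gamma}c_u$ and

$$\Sigma_\varphi^\pm=\sum_{u\in\Gamma\cup\{*\}}(|c_u|\pm c_u)K_u.$$

Give every gate its own symbol, and write $g(j)$ for $g(1,j,j^2,\theta)$. The gates are defined as follows, with depth $h$ understood on the left and depth $h-1$ on the right:

$$\begin{aligned}
I(j)&=\max\{0,\ \theta-j^2\},\\
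I'(j)&=\max\{0,\ 1-j^2\},\\
U(j)&=\lambda\,[\,2I(j)+\Sigma_\psi^+(j-1)\,],\\
W(j)&=\lambda\,\Sigma_\psi^-(j-1),\\
E(j)&=\lambda\,[\,I'(j)+E'(j-1)\,],\\
E'(j)&=\lambda\,E(j),\\
K_u(j)&=\lambda\max\{U(j)+(1-u)E(j),\ W(j)+(1+u)E(j)\}\qquad(u\in\Gamma),\\
K_*(j)&=\lambda\,[\,\tfrac12U(j)+\tfrac12W(j)+E(j)\,],\\
X_l^\pm(j)&=\lambda\,\Sigma_{\chi_l}^\pm(j).
\end{aligned}$$

The last line gives the two action values of $X_l$. Elsewhere, the two arguments of a maximum are the two action values, and a line without a maximum describes both actions. All coefficients of gates are nonnegative, so by homogeneity they can be absorbed into the linear maps. The equations thus have the form (2).

Put $Y_h=(U_h-W_h)/2$. At depth $h+1$, we have $K_u-K_*=\lambda|Y_h-uE_h|$ for every $u\in\Gamma$. The coefficients $c_u$, including $c_*$, sum to zero. So, at depth $h+1$,

$$\tfrac12\big(\Sigma_\varphi^+-\Sigma_\varphi^-\big)=\lambda E_h\,\varphi(Y_h/E_h) \tag{7}$$

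whenever $E_h>0$ and $Y_h/E_h\in[0,1]$.

The gates $I$ and $I'$ vanish at all integers $j\ne0$. The counter $j$ never increases, so all gates vanish at negative integers. Hence $(Y_h(0),E_h(0))=\lambda(\theta,1)$ for $h\ge2$. Induction on $j$, using (7) with $\varphi=\psi$, gives

$$\big(Y_h(j),E_h(j)\big)=\lambda^{2j+1}\big(\psi^j(\theta),1\big)\qquad\text{for }h\ge2j+2.$$

Now apply (7) with $\varphi=\chi_l$ and $h=H-2$. At depth $H$,

$$X_l^+(j)-X_l^-(j)=2\lambda^{2j+3}\chi_l(\psi^j(\theta))=2\lambda^{2j+3}(2\beta_{rj+l}-1).\qquad\square$$

**Proof of the lower bound in Theorem 3:** Let $r=\max\{1,\lfloor\log_2z\rfloor-7\}$, so that $r\ge(\log_2z)/9$. Let $q=2^p$ be the largest power of two not exceeding $n/64$. Take $q^2$ arbitrary Cantor numbers $\theta_{vw}$, indexed by $v,w\in\{0,1\}^p$.

In front of the program of Lemma 12 we place gates that decode an address. They collect nothing and treat the two actions alike. The start gate has symbol $0$ and holds the scalar $1$. Each step below uses two gates, with symbols $0$ and $1$.

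1. The first $p$ observations spell $v$. After $i$ of them, the vector is the basis vector of $\mathbb R^{2^i}$ indexed by $v_1\cdots v_i$.
2. The next $p$ observations spell $w$. After $i$ of them, the vector consists of the constant $1$ and the $2^{p-i}$ numbers $\theta_{vw'}$ for which $w'$ begins with $w_1\cdots w_i$. The first of these steps is a linear map whose matrix holds the table of the $\theta$'s. The others delete coordinates.
3. The next $\lceil\log_2H\rceil$ observations spell $j$ in binary. A single pair of gates serves for all these steps. It holds $(1,j,j^2,\theta_{vw})$ and applies $j\mapsto2j+o$, starting from $j=0$.

The last two gates also have $X_0,\dots,X_{r-1}$ as successors, with the identity map.

The program uses $2^{r+1}+r+9\le2^{r+3}\le z$ symbols. In the model given by Lemma 2, the gates of Lemma 12 take at most $2^{r+6}\le n/2$ states. The address gates have total dimension at most $8q+9$. Together with the sink, they take at most $16q+19\le n/2$ states. After padding with unused states and observations, the model lies in $\mathcal M_{n,z}$.

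Consider the observation sequence that spells $v$, $w$ and $j$ and ends with the symbol of $X_l$. Its length is

$$L=2p+\lceil\log_2H\rceil+1\le2\log_2n+\log_2H-10.$$

This is at most $H$, and also at most $2\log_2(nH)-1$. By Lemmas 2 and 12, if $j\le H/2-2$, then the depth-$H$ strategy plays $+$ after this sequence exactly when digit $rj+l$ of $\theta_{vw}$ is $1$. This holds whatever the earlier actions were.

The digits can be chosen freely. The class therefore shatters

$$q^2\,r\,(\lfloor H/2\rfloor-1)=\Omega(n^2H\log z)$$

histories. □

**Proof of the lower bound in Theorem 7:** Let $r=\lfloor\log_2C\rfloor-2$, so that $2^{r+1}+2\le C$, and take $\lambda=1$. For each $i\le d$, each $l<r$ and each integer $0\le j\le H/2-2$, we unfold $X_l(j)$ into a tree of depth $H$ and width $C$. The coordinate $\theta_i$ plays the role of the Cantor number.

A node stands for a gate, a value of the counter and a weight $\omega\ge0$. Its backed-up value will be $\omega$ times the value of the gate. A successor that appears with coefficient $\alpha$ becomes a child of weight $\omega\alpha C/\gamma$. The remaining children are roots of subtrees in which all rewards and features are zero.

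At a node for $I$ or $I'$, the constant term of each action, multiplied by $\omega$, is paid as its reward, and all rewards below are zero. At a node for $I$ with $h$ levels below it, the term $\omega\theta_i$ is produced by giving every leaf under that action the feature vector $\omega\gamma^{-h}e_i$. All other rewards and features are zero. We take the weight of the root positive and small enough that all rewards are bounded by $R_{\max}$.

By induction on depth, the backups of sparse sampling reproduce Equation (2), multiplied by the weights. Each such tree is drawn with positive probability from the MDP whose states are its nodes and whose transitions are uniform over children.

When the coordinates of $\theta$ are Cantor numbers, Lemma 12 shows that the root action of tree $(i,j,l)$ is $+$ exactly when digit $rj+l$ of $\theta_i$ is $1$. So $d\,r\,(\lfloor H/2\rfloor-1)=\Omega(dH\log C)$ trees are shattered. □
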